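# A Sharp Exponent for Tolling Heterogeneous Traffic Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed tolls that distinguish human-driven from autonomous vehicles are known to make every equilibrium optimal if latencies are affine, or if autonomy raises the capacity of every road by the same factor. We study what such tolls can guarantee when both assumptions are dropped. Suppose latencies have degree at most $\sigma$ and autonomy multiplies the capacity of each road by a factor between $1$ and $k$. We give explicit tolls that keep every equilibrium of every network within a factor $k^{\sigma(\sigma-1)/(2\sigma-1)}$ of the optimum. For quartic latencies this is $k^{12/7}$, where the known guarantee has order $k^4$. We prove that the exponent is optimal in two senses. Tolls determined by each road's latency function and optimal flows cannot improve it at Wardrop equilibrium, and no fixed tolls of any kind can improve it against no-regret drivers. Finally, on networks with ramps reserved for one vehicle type, we show that every choice of fixed tolls can leave an exact Wardrop equilibrium that is worse than optimal by a power of $k$.

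## I. INTRODUCTION

Autonomous vehicles can keep shorter headways than human drivers, and so can raise the capacity of the roads they use. The gain may be large on a highway and negligible on a city street. On such a *heterogeneous* network, total delay depends on which type of vehicle takes which road. Selfish routing can then have many equilibria of very different quality, and a tolling scheme must control all of them.

Lazar, Coogan and Pedarsani [1] achieved this for parallel roads with affine latencies, and asked about general networks and latencies of higher degree. General networks with affine latencies were later handled in [2]. The latency functions used in practice, however, are usually quartic. We ask how much fixed tolls can guarantee in the nonlinear case, for the two vehicle types of [1].

Let $\sigma$ bound the degree of the latencies. Suppose that on every road a human-driven vehicle takes between $1/\kappa$ and $k$ times the space of an autonomous one, where $1\le\kappa\le k$. The answer is governed by

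$$\Lambda=\left(k^{\sigma}\kappa^{\sigma-1}\right)^{\frac{\sigma-1}{2\sigma-1}}. \tag{1}$$

If autonomy never lowers capacity, then $\kappa=1$ and $\Lambda=k^{\sigma(\sigma-1)/(2\sigma-1)}$. We prove the following, where the lower bounds concern any fixed $\sigma>1$.

- Explicit nonnegative tolls keep every Wardrop equilibrium, and every no-regret outcome, within a factor $\Lambda$ of the optimum (Theorem 1).
- On some networks, all *local* tolls leave a Wardrop equilibrium with ratio $\Omega(\Lambda)$. This class contains marginal cost tolls, the tolls of [1], and ours (Theorem 2).
- On some networks, *all* fixed tolls leave a no-regret outcome with ratio $\Omega(\Lambda/\log^\sigma k)$ (Theorem 3).
- On some networks with reserved ramps and $\kappa=1$, all fixed tolls leave a Wardrop equilibrium with ratio $\Omega(k^{\sigma(\sigma-1)/(7\sigma+5)})$ (Theorem 4).

**Previous Work.** Marginal cost tolls are optimal for one vehicle type [3], and for several types under a convexity condition that mixed autonomy violates [4]. Mehr and Horowitz [5] proved that they make all equilibria optimal in homogeneous networks, by rescaling one type's flow by the common capacity ratio. Lazar and Pedarsani extended [1] to many types on parallel roads [6]. They then used the variational inequality to show that marginal cost tolls, fixed at their optimal values, are optimal on all networks with affine latencies [2].

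For heterogeneous networks with nonlinear latencies and large $k$, the best published guarantee we know of is the untolled one, $k^\sigma/(1-\xi(\sigma))$ with $\xi(\sigma)=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$ [7].

Our upper bound builds on the variational argument of [2] and the rescaling of [5]. Since there is no common capacity ratio, we rescale by an intermediate one. No-regret routing was studied by Blum, Even-Dar and Ligett [8], and our bound extends to it in the manner of Roughgarden's smoothness arguments [9]. Theorem 3 uses Erdős's deletion method [10] and the minimax approach to correlated play of Hart and Schmeidler [11]; see also [12]. The last step of Theorem 4 is an elementary form of the index-zero argument behind Krasnosel'skii's cone expansion theorem [13].

## II. MODEL

We consider a directed network with finitely many *commodities*. Each has an origin, a destination, a vehicle type $j\in\{\mathrm h,\mathrm a\}$, and an inelastic nonatomic demand. A *routing* $f$ specifies the fraction $f_p$ of each commodity that uses each of its paths $p$. Except in Theorem 4, all paths are open to both types.

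Let $h_i$ and $a_i$ be the human-driven and autonomous flows on road $i$. Following [1], latencies have the Bureau of Public Roads form

$$\ell_i(h_i,a_i)=\ell_i^0+\rho_i\,(k_ih_i+a_i)^{\sigma_i},$$

with $\ell_i^0,\rho_i\ge0$, $1\le\sigma_i\le\sigma$ and $1/\kappa\le k_i\le k$. The assumption $\kappa\le k$ loses nothing, since the types can be renamed. A road of zero latency is called a *ramp*. The social cost is

$$C(f)=\sum_i(h_i+a_i)\,\ell_i(h_i,a_i),$$

and $f^*$ denotes a routing that minimizes it.

A vehicle of type $j$ pays a fixed toll $\tau_i^j$ on road $i$. Tolls may depend on the whole network and its demands. We write $L_p(f)$ and $\tau_p$ for the latency and toll of a commodity's path $p$, and call their sum its cost.

**Equilibria.** A routing is a *Wardrop equilibrium* if each commodity uses only its cheapest paths. Such a routing exists for any path costs that are continuous in $f$ [14].

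A random routing is a *no-regret outcome*, or coarse correlated equilibrium, if for every commodity $c$ and every path $p$ of $c$,

$$\mathbb E\Big[\sum_{p'\in c}f_{p'}\big(L_{p'}(f)+\tau_{p'}\big)-L_p(f)-\tau_p\Big]\le0. \tag{2}$$

Here $f$ can be viewed as the traffic on a random day, and (2) says that no fixed path would have served the drivers better in hindsight. Wardrop equilibria are exactly the deterministic no-regret outcomes.

Throughout we put $r=(k/\kappa)^{(\sigma-1)/(2\sigma-1)}$, so that

$$\Lambda=(k/r)^{\sigma-1}=r^\sigma\kappa^{\sigma-1}\ge r\ge1. \tag{3}$$

Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\sigma$.

## III. TOLLING AND ITS LIMITS

We first design the tolls. We then describe a way to build networks with prescribed routes, and use it to prove two matching lower bounds. We finish with Wardrop equilibria under unrestricted tolls.

**Designing the tolls.** The idea is to count each human-driven vehicle as $r$ autonomous ones. Define the convex nonnegative function

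$$D(v)=v^\sigma-1-\sigma(v-1).$$

Fix a road $i$, and let stars denote values at $f^*$. Put

$$x^*=h^*+a^*,\qquad X^*=rh^*+a^*,\qquad y^*=k_ih^*+a^*,\qquad Q^*=\ell^*-\ell^0.$$

If $x^*=0$, the road is not tolled. Otherwise let $v_{\mathrm h}=k_iX^*/(ry^*)$ and $v_{\mathrm a}=X^*/y^*$, and charge

$$\tau^j=\frac{\sigma-1}{\sigma}\,x^*\,\partial_j\ell(h^*,a^*)+\frac{\pi_j}{\sigma},\qquad \pi_j=Q^*\big(\sigma_iv_j+D(v_j)\big). \tag{4}$$

These tolls are nonnegative. Their analysis rests on one inequality.

**Lemma 1.** *Let $1\le d\le\sigma$, let $x,v\ge0$, and put $z=vx$. Then*

$$(\sigma-(\sigma-1)x)(z^d-1)\le d(z-1)+xD(v).$$

*Proof.* By continuity we may assume $z>0$. Put $u=\sigma-(\sigma-1)x$ and $H(d)=u(z^d-1)-d(z-1)$. The AM–GM inequality gives $ux^{\sigma-1}\le1$. Hence $uz^\sigma\le xv^\sigma$, which rearranges to $H(\sigma)\le xD(v)$.

If $u\ge0$, then $H$ is convex and $H(0)=0$, so $H(d)\le(d/\sigma)H(\sigma)\le xD(v)$. If $u<0$ and $z\ge1$, then $H(d)\le0$. If $u<0$ and $z<1$, then $H$ is increasing, so $H(d)\le H(\sigma)$. ∎

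**Theorem 1.** *Under the tolls (4), every no-regret outcome satisfies $\mathbb E\,C(f)\le\Lambda\,C(f^*)$. In particular, so does every Wardrop equilibrium.*

*Proof.* Take any routing and a road with $x^*>0$. Put $X=rh+a$ and $y=k_ih+a$. Then

$$rh\,v_{\mathrm h}+a\,v_{\mathrm a}=X^*y/y^*. \tag{5}$$

Apply Lemma 1 with $d=\sigma_i$, $x=X/X^*$, and $v$ the average of $v_{\mathrm h},v_{\mathrm a}$ with weights $rh,a$ (any $v$ will do if $X=0$). By (5), $z=y/y^*$. Multiplying by $Q^*X^*$ and using convexity of $D$ gives

$$(\sigma X^*-(\sigma-1)X)(\ell-\ell^*)\le rh\,\pi_{\mathrm h}+a\,\pi_{\mathrm a}-\sigma_iQ^*X^*.$$

At $(h^*,a^*)$ the right side equals $Q^*(S-X^*)$, where $S=rh^*v_{\mathrm h}^\sigma+a^*v_{\mathrm a}^\sigma$. Let $\mu_j=\ell^*+x^*\partial_j\ell(h^*,a^*)$ be the marginal social cost, and put

$$w_j=\sigma\ell-(\sigma-1)\ell^*+\pi_j=\sigma(\ell+\tau^j)-(\sigma-1)\mu_j.$$

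The inequality rearranges to

$$X\ell\le r(h-h^*)w_{\mathrm h}+(a-a^*)w_{\mathrm a}+\ell^0X^*+Q^*S. \tag{6}$$

If $x^*=0$, we take $\pi_j=S=0$, and (6) holds because $\ell\ge\ell^0$.

We claim that $S\le\Lambda x^*$. Hölder's inequality gives

$$(x^*)^{1/\sigma}(\alpha h^*+\beta a^*)^{1-1/\sigma}\ge\alpha^{1-1/\sigma}h^*+\beta^{1-1/\sigma}a^*.$$

By (3), the right side is at least $\Lambda^{-1/\sigma}X^*$ both for $(\alpha,\beta)=(r,r/k_i)$ and for $(\alpha,\beta)=(k_i,1)$. These two cases say that $X^*v_j^{\sigma-1}\le\Lambda x^*$ for $j=\mathrm h$ and $j=\mathrm a$. The claim follows from (5). Since also $X^*\le\Lambda x^*$, the last two terms of (6) total at most $\Lambda x^*\ell^*$.

Now sum (6) over all roads. Each type can be rerouted separately, so optimality of $f^*$ gives

$$\sum_i\mu_{\mathrm h}(h-h^*)\ge0,\qquad \sum_i\mu_{\mathrm a}(a-a^*)\ge0.$$

By (2), both $\sum_i(\ell+\tau^{\mathrm h})(h-h^*)$ and $\sum_i(\ell+\tau^{\mathrm a})(a-a^*)$ have nonpositive expectation. Therefore $\mathbb E\,C(f)\le\mathbb E\sum_iX\ell\le\Lambda C(f^*)$. ∎

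*Remark 1.* If $\sigma=1$ or $k=1$, then $\Lambda=1$ and (4) is the marginal cost toll. The theorem thus contains the two-type case of the optimality result in [2].

*Example.* Let $\sigma=4$, and suppose autonomy at most triples capacity and never lowers it. Then $r\approx1.60$ and $\Lambda\approx6.58$, against about $174$ from [7]. Take a road with latency $1+(3h+a)^4$ and optimal flows $h^*=1/6$, $a^*=1/2$. Its tolls are $\tau^{\mathrm h}\approx7.82$ and $\tau^{\mathrm a}\approx2.84$, while the marginal cost tolls are $8$ and $2.67$.

**Building networks.** From now on $\sigma>1$. We may assume that $k$ is large in terms of $\sigma$, since the lower bounds are otherwise trivial. By (3), $k/r$ and $\kappa r$ both grow at least as a positive power of $k$.

A *crossing system* has human-driven commodities of demand $1/r$, each with $N$ *routes*, and autonomous commodities of demand $1$, each with $M$ routes. Every route $s$ *owns* one road. It uses that road, and also the roads of certain routes $t$ of the other type. In that case we write $s\to t$ and say that $s$ *crosses* $t$.

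A road owned by a human-driven route has latency $(rh+(r/k)a)^\sigma$. A road owned by an autonomous route has latency $(h/\kappa+a)^\sigma$. In terms of route fractions, the road of $s$ has latency

$$\ell_s(f)=\Big(f_s+\varepsilon_s\sum_{t\to s}f_t\Big)^\sigma,\qquad \varepsilon_s=\begin{cases}r/k&s\text{ human-driven},\\ 1/(\kappa r)&s\text{ autonomous}.\end{cases} \tag{7}$$

We call the quantity in parentheses the *load*.

Let $\mathcal G$ be the undirected multigraph whose vertices are the commodities and routes. It joins each route to its commodity and has one edge for each crossing. Parallel edges count as a cycle.

**Lemma 2.** *If $\mathcal G$ has degrees at most $\Delta$ and no cycle of length at most $2\Delta^2+4$, then the system can be realized as a network in which each commodity's paths are exactly its routes.*

*Proof.* Roads on a common route have owners within distance two in $\mathcal G$. We can therefore number the roads from $1$ to $\Delta^2+1$ so that the roads of each route get distinct numbers. Give each route its own ramps, leading from its origin through its roads in increasing order to its destination.

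Any path of a commodity $c$ visits at most $\Delta^2+1$ roads, each once. It defines a closed walk from $c$ in $\mathcal G$, where a switch from route $s$ to route $s'$ at the road of $t$ contributes the steps $s,t,s'$. This is a single step if $t\in\{s,s'\}$. The walk has length at most $2\Delta^2+4$, and each edge used in a switch is traversed exactly once. A switch would therefore produce a forbidden cycle. ∎

**Local tolls.** We call tolls *local* if any two roads with the same latency function and the same optimal flows carry the same pair of tolls.

**Theorem 2.** *For all $\sigma>1$ and $1\le\kappa\le k$, there is a network with a unique optimal routing on which all local tolls leave a Wardrop equilibrium of cost $\Omega(\Lambda)\,C(f^*)$.*

*Proof.* Let $q=1+\lceil2/(\sigma-1)\rceil$. Let $B\ge4q$ be a constant to be chosen, and until then keep hidden constants independent of $B$. Put

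$$M=\lfloor\kappa r/B^2\rfloor,\qquad N=M\big\lfloor\min(r,BM)^{1/(\sigma-1)}\big\rfloor.$$

Then $N\le k/(rB^2)$ by (3), and $N\le M^q$ for large $k$.

*The network.* Label the human-driven routes by $N$ vectors in $\mathbb Z_M^q$ that form a union of cosets of the subgroup generated by $(1,\dots,1)$. Each coordinate then takes each value equally often. Label the autonomous routes by $\mathbb Z_M$. Take two human-driven commodities, and two autonomous commodities for each coordinate $m$. A human-driven route $s$ and an autonomous route $t$ of coordinate $m$ cross each other exactly when $s_m\ne t$.

Every finite multigraph has finite covers of arbitrarily large girth, by residual finiteness of free groups. Replace $\mathcal G$ by such a cover, with inherited labels and crossing directions, and apply Lemma 2. Finally, give each road a background commodity of the crossing type that travels only that road. Choose its demand so that it adds $B$ to the sum in (7).

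*The uniform routing.* Suppose every commodity splits equally among its routes. A human-owned road then has flow $\Theta(B)$ and load between $1/N$ and $2/N$. An autonomous-owned road has flow $\Theta(B/\min(r,BM))$ and load between $1/M$ and $2/M$. So for either type, the roads owned by one commodity contribute $\Theta(BN^{1-\sigma})$ to the social cost.

*This routing is the unique optimum.* In an arbitrary routing, measure each quantity relative to its uniform value. Let $u_s$ be the flow of route $s$, and let $\bar u_s$ be the average of $u_t$ over $t\to s$. On the road of $s$, the flow of the crossing type, including background, is

$$w=1+\eta(\bar u_s-1)\ge\tfrac12,\qquad\text{where }0\le\eta\le2q/B.$$

The total flow is $x=\alpha u_s+(1-\alpha)w$ and the load is $y=\beta u_s+(1-\beta)w$. The numbers $\eta,\alpha,\beta$ depend only on the type of $s$. We have $\beta\ge1/2$, and $\alpha\le\beta$ because the owner's vehicles take at least as much space as the others. With $\gamma=\alpha/\beta$, the relative cost of the road is

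$$xy^\sigma=\gamma y^{\sigma+1}+(1-\gamma)wy^\sigma.$$

This equals $1$, plus terms linear in $u_s-1$ and $\bar u_s-1$, plus

$$R_s=\gamma\big[y^{\sigma+1}-1-(\sigma+1)(y-1)\big]+(1-\gamma)\big[wD(y)+\sigma\eta(\bar u_s-1)(y-1)\big].$$

All routes of a type have the same numbers of incoming and outgoing crossings, so the linear terms sum to zero.

Let $\phi(z)=\sqrt{1+(z-1)^2}-1$. This is convex and of order $\min(|z-1|,|z-1|^2)$. If $(\bar u_s-1)(y-1)$ is negative, then one factor lies in $[-1,0)$, so the product has magnitude $O(\phi(\bar u_s)+\phi(y))$. For large $B$ it follows that

$$R_s\ge\Omega(\phi(y))-O(\phi(\bar u_s)/B).$$

Since $|u_s-1|\le2|y-1|+\eta|\bar u_s-1|$, we obtain

$$R_s\ge\Omega(\phi(u_s))-O(\phi(\bar u_s)/B).$$

By Jensen's inequality, the average of $\phi(\bar u_s)$ over one type is at most the average of $\phi(u_t)$ over the other. The two families of roads have total uniform costs of the same order. So for a large enough $B$, which we now fix, every other routing costs strictly more than the uniform one. Its cost per non-background commodity is $O(1/\Lambda)$.

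*A bad equilibrium.* Local tolls now charge the same amount for all routes of a commodity. Fix a label $s^0$. Send every human-driven commodity along $s^0$, and every autonomous commodity of coordinate $m$ along $s^0_m$.

No chosen route crosses another chosen route. Its latency is therefore at most $(1+1/M)^\sigma+O(M^{1-\sigma})$, which is less than $2$. Every unchosen route crosses at least two chosen routes, and so has latency at least $2$. This routing is thus a Wardrop equilibrium. Each autonomous commodity of the crossing system contributes at least $1$ to its cost, giving the ratio $\Omega(\Lambda)$. ∎

**Arbitrary tolls and no-regret drivers.** A planner who is not restricted to local tolls can break the symmetry used above, for instance by pricing most routes out of use. We now show that against no-regret drivers this gains at most a logarithmic factor.

**Theorem 3.** *For all $\sigma>1$, $k\ge2$ and $1\le\kappa\le k$, there is a network on which all fixed tolls leave a no-regret outcome with*

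$$C(f)\ge\Omega(\Lambda/\log^\sigma k)\,C(f^*)\quad\text{with probability one.}$$

*Proof.* Let $\lambda=A\log k$ for a large absolute constant $A$. Put $N=\lfloor k/(r\lambda)\rfloor$ and $M=\lfloor\kappa r/\lambda\rfloor$.

*Step 1: the network.* We construct a crossing system with $n$ commodities of each type that satisfies Lemma 2 and has two further properties.

- **(P1)** A human-driven route has at most $2\lambda M$ crossings in each direction. An autonomous route has at most $2\lambda N$.
- **(P2)** Let $g\ge0$ have sum at most $1$ on each commodity. With $s$ ranging over either type and $t$ over the other,

$$\Big|\sum_{s\to t}g_sg_t-\frac\lambda n\sum_sg_s\sum_tg_t\Big|\le\frac{\lambda n}{1000}.$$

Include each possible crossing independently with probability $\lambda/n$. By multilinearity, (P2) need only be checked for the $(N+1)^n(M+1)^n$ admissible vectors of zeros and ones. For each of these, Chernoff's bound shows that a deviation of $\lambda n/2000$ has probability $e^{-\Omega(\lambda n)}$. For large $A$, with high probability no such deviation occurs.

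Delete each crossing that is counted in a violated bound of (P1). The expected number deleted is $O(\lambda nNMe^{-\lambda/4})\le n$. Then delete one crossing from each cycle forbidden by Lemma 2. The forbidden lengths do not depend on $n$, and a cycle with $m$ crossings meets at most $m$ commodities. So the expected number of these cycles stays bounded as $n\to\infty$. For large $n$, some outcome therefore has no large deviation and at most $10n\le\lambda n/2000$ deletions. It has all the required properties.

We will use three consequences. First, by (P1) the uniform routing has loads at most $3/N$ and $3/M$. With (3) this gives

$$C(f^*)\le O\big(n\lambda N^{1-\sigma}+n\kappa M^{-\sigma}\big)=O(n\lambda^\sigma/\Lambda). \tag{8}$$

Second, (P1) gives $\sum_{t:s\to t}\varepsilon_t\le2$ for every route $s$.

Third, call the sum of the fractions on a set of routes its *mass*. Suppose the routes of one type with $f_s>1/2$ have mass at least $n/500$. Then $f$ belongs to

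$$\mathcal B=\{f:\ C(f)\ge2^{-\sigma}n/1000\}.$$

For autonomous routes this follows from their own delay. For human-driven routes, (P2) shows that their roads carry a total autonomous flow of at least $\lambda n/1000$.

By (8), it suffices to find a no-regret outcome supported on $\mathcal B$.

*Step 2: removing the tolls.* The set $\mathcal B$ is compact. By the minimax theorem, it is enough to satisfy each nonnegative combination of the constraints (2) by some distribution on $\mathcal B$. Write the weight of route $s$ of commodity $c$ as $\nu_cg_s$, where $\nu_c\ge0$ and $g$ is a routing.

If we arrange that $\mathbb Ef=g$, the tolls cancel from this combination. With $\delta_s=f_s-g_s$, the requirement becomes

$$\sum_c\nu_cK_c\le0,\qquad K_c=\sum_{s\in c}\mathbb E[L_s(f)\,\delta_s]. \tag{9}$$

If $g\in\mathcal B$, take $f=g$. Otherwise we will make commodities of low weight concentrate on random routes, and let commodities of high weight avoid the resulting congestion.

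*Step 3: choosing the commodities.* Put $b_s=\varepsilon_s\sum_{t\to s}g_t$. Call a route $s$ *regular* if

$$g_s\le\tfrac12,\qquad b_s\le\tfrac14,\qquad\sum_{t:s\to t}\varepsilon_tb_t^\sigma\le1.$$

Since $g\notin\mathcal B$, the first condition fails on mass at most $n/250$. By (P2), $\sum_sg_sb_s=O(n/\min(N,M))$, so for large $k$ the second fails on mass at most $n/200$. For the third, $b_t$ is at most the flow on the road of $t$, so

$$\sum_sg_s\sum_{t:s\to t}\varepsilon_tb_t^\sigma=\sum_tb_t^{\sigma+1}\le C(g)\le n/1000.$$

Irregular routes thus have mass at most $n/100$.

Compare the median weights of the two types. For some $\nu_0$, at least $n/2$ commodities of one type have $\nu_c\le\nu_0$, and at least $n/2$ of the other type have $\nu_c\ge\nu_0$.

A commodity in the first group is a *sender* if its regular routes have mass at least $3/4$. These routes are called *active*. Their total mass is at least $\frac34(\frac n2-\frac n{25})\ge n/3$.

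A route of the other type is *informed* if the active sender routes that it crosses have mass at least $\lambda/6$. If the uninformed routes have mass $u$, then (P2) gives $u\lambda/6\ge u\lambda/3-\lambda n/1000$. Hence $u\le n/100$.

A commodity in the second group is a *receiver* if its regular informed routes have mass at least $3/4$. These routes are also called active. There are at least $n/2-4n/50\ge n/3$ receivers.

For an active route $s$ of commodity $c$, put $q_s=g_s/m_c\le2/3$, where $m_c$ is the active mass of $c$.

*Step 4: the random routing.* Inactive routes keep their flow. Each sender independently picks one active route $t$, with probability $q_t$, and moves all its active mass there. Let $Z_t$ indicate that $t$ is picked. For an active route $s$ of a receiver $c$, define

$$F_s=\sum_{t\text{ active}:\,s\to t}Z_t,\qquad Y_s=\mathbf 1[F_s>\mathbb EF_s]-\Pr[F_s>\mathbb EF_s],$$

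$$\delta_s=-\frac{g_s}2\Big(Y_s-\sum_{s'\in c\text{ active}}q_{s'}Y_{s'}\Big).$$

These changes sum to zero within $c$ and satisfy $|\delta_s|\le g_s$. So $f$ is feasible, and $\mathbb Ef=g$. The routes picked by the senders ensure that $f\in\mathcal B$ always.

*Step 5: proving (9).* Since $\mathcal G$ has no short cycles, two commodities are linked by at most one crossing and have at most one common neighbor. We also use a standard moment bound: a sum $W$ of independent $[0,1]$ variables satisfies $\mathbb E(1+W)^p=O((1+\mathbb EW)^p)$ for $0\le p\le\sigma$.

Let $s$ be any active route. Its own road contributes $\mathbb E[\ell_s\delta_s]=O(g_s)$ to (9). For a sender, this holds because $\ell_s\le(3/2)^\sigma$ and $\mathbb E|\delta_s|\le2g_s$. For a receiver, it follows from $|\delta_s|\le g_s$ and the moment bound.

For $s\to t$, let $\ell_t^{(s)}$ denote $\ell_t$ with $f_s$ reset to $g_s$. The mean value theorem gives

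$$\mathbb E\big[(\ell_t-\ell_t^{(s)})\,\delta_s\big]=O\big(\varepsilon_t(1+b_t^\sigma)\,g_s\big). \tag{10}$$

Indeed, $\mathbb E\delta_s^2\le g_s$. If $s$ belongs to a receiver, the load of $t$ is at most $1+2b_t$. If $s$ belongs to a sender, the other flows crossing $t$ are independent of $\delta_s$, and the moment bound applies. By regularity, the terms (10) sum over $t$ to $O(g_s)$. Hence

$$K_c\le O(1)+\sum_{s\in c}\ \sum_{t:s\to t}\mathbb E\big[\ell_t^{(s)}\delta_s\big]. \tag{11}$$

If $c$ is a sender, then $s\to t$ is the only crossing between $c$ and the commodity of $t$. So $\ell_t^{(s)}$ is independent of $\delta_s$, and $K_c\le O(1)$.

Now let $c$ be a receiver. If $t$ is inactive, then $\ell_t^{(s)}$ and $\delta_s$ depend on disjoint sets of senders, and the term vanishes. If $t$ is active with $q_t>0$, they are conditionally independent given $Z_t$. Therefore

$$\mathbb E\big[\ell_t^{(s)}\delta_s\big]=-\frac{g_s(1-q_s)}2\,\mathrm{Cov}(Z_t,Y_s)\,\Big(\mathbb E[\ell_t^{(s)}\mid Z_t=1]-\mathbb E[\ell_t^{(s)}\mid Z_t=0]\Big).$$

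The last factor is at least $(3/4)^\sigma-(1/2)^\sigma$, because $b_t\le1/4$. The covariance is nonnegative, because $Y_s$ is nondecreasing in $Z_t$. Moreover,

$$\sum_t\mathrm{Cov}(Z_t,Y_s)=\mathrm{Cov}(F_s,Y_s)=\tfrac12\,\mathbb E|F_s-\mathbb EF_s|.$$

Since $s$ is informed, $F_s$ has variance $V\ge\lambda/18\ge1$. Its fourth central moment is at most $V+3V^2\le4V^2$. Hölder's inequality then gives $\mathbb E|F_s-\mathbb EF_s|\ge\sqrt V/2$.

By (11), every receiver has $K_c\le-\Omega(\sqrt\lambda)$ for large $k$. All commodities other than senders and receivers have $K_c=0$. Thus

$$\sum_c\nu_cK_c\le\nu_0\,n\big(O(1)-\Omega(\sqrt\lambda)\big)\le0,$$

which is (9). ∎

**Arbitrary tolls and Wardrop equilibria.** One might still hope that carefully chosen tolls can remove all bad Wardrop equilibria. We rule this out when ramps may be reserved for one vehicle type. Theorem 1 remains valid in that setting, with the same proof.

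The key fact is that fixed tolls cannot keep traffic spread out under many different levels of congestion. Let $u\in\mathbb R_{\ge0}^n$ have average $1$, and put $\|u\|=(\frac1n\sum_su_s^\sigma)^{1/\sigma}$. Given $\tau\in\mathbb R^n$, say that $u$ *fits* an interval $I$ if $u$ is supported on the minimizers of $\tau_s+\psi_s+o_s$ for some vectors $\psi,o$ with

$$n(\psi_{s+1}-\psi_s)\in I,\qquad 0\le o_s\le2(u_s+1)^\sigma\qquad\text{for all }s.$$

**Lemma 3.** *Let $K$ be a positive integer such that $4K$ divides $n$. Among any $4K+1$ intervals at pairwise distance at least $16K(5K)^\sigma$, there is one that no $u$ with $\|u\|^\sigma\le K^{\sigma-1}$ fits.*

*Proof.* Put $q=n/(4K)$. By Hölder's inequality, such a $u$ has at least $4q$ positive entries. Fewer than $q$ of its entries exceed $4K$. Let $\mathrm{lo}(u)$ and $\mathrm{hi}(u)$ be the $q$th smallest and $q$th largest indices in its support. Then $\mathrm{hi}(u)-\mathrm{lo}(u)\ge2q$.

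Suppose $u$ fits one of the intervals, and another such vector $u'$ fits a higher one. Choose $s\le\mathrm{lo}(u)$ with $u_s>0$ and $u'_s\le4K$. Choose $s'\ge\mathrm{hi}(u')$ with $u'_{s'}>0$ and $u_{s'}\le4K$. If $s'>s$, adding the two minimality conditions gives

$$16K(5K)^\sigma\,\frac{s'-s}n\le o_{s'}+o'_s\le4(5K)^\sigma.$$

So in all cases $s'\le s+q$, and $\mathrm{hi}(u')\le\mathrm{hi}(u)-q$. An index between $1$ and $n$ cannot undergo $4K$ such decreases. ∎

**Theorem 4.** *For all $\sigma>1$ and $k\ge1$, there is a network with reserved ramps, one commodity of each type, and $1\le k_i\le k$ on every road, on which all fixed tolls leave a Wardrop equilibrium of cost $\Omega\big(k^{\sigma(\sigma-1)/(7\sigma+5)}\big)\,C(f^*)$.*

*Proof.* Choose a large integer $K_{\mathrm a}$. Then choose an integer $K_{\mathrm h}$, and finally a multiple $n$ of $4K_{\mathrm h}K_{\mathrm a}$, with

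$$K_{\mathrm h}^{\sigma-1}=\Theta(K_{\mathrm a}^{\sigma+2}),\qquad n^2K_{\mathrm a}^{\sigma-1}=\Theta(K_{\mathrm h}^{\sigma+2}), \tag{12}$$

where both implied constants are sufficiently large. Put $\varepsilon=1/(8K_{\mathrm h})$. Then

$$n^2/\varepsilon=\Theta(K_{\mathrm h}^4K_{\mathrm a}^3)=\Theta\big(K_{\mathrm a}^{(7\sigma+5)/(\sigma-1)}\big).$$

We can therefore have $n^2/\varepsilon\le k$ with $K_{\mathrm a}=\Theta(k^{(\sigma-1)/(7\sigma+5)})$.

*The network.* For $1\le i\le2n$ and $1\le s\le n$, take two roads:

- $H_{i,s}$, with latency $n^{-2}(n^2h/\varepsilon+a)^\sigma$;
- $A_{i,s}$, with latency $n^{\sigma-1}(h+a)^\sigma$.

Human-driven route $s$ traverses all $A_{i,t}$ with $i\le n+s$ in lexicographic order, and then $H_{1,s},\dots,H_{2n,s}$. Autonomous routes are defined in the same way with $A$ and $H$ exchanged. Consecutive roads are joined by ramps reserved for the route's type, so each type has exactly these $n$ paths. The human-driven demand is $\varepsilon/n$ and the autonomous demand is $1$.

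Let $u$ and $v$ be $n$ times the route fractions of the human-driven and autonomous commodities. Let $\bar u_i,\bar v_i\in[0,1]$ be the fractions that use routes numbered at least $i-n$. The latencies of $H_{i,s}$ and $A_{i,t}$ are then

$$n^{-2}(u_s+\bar v_i)^\sigma\qquad\text{and}\qquad n^{-1}(v_t+\varepsilon\bar u_i)^\sigma.$$

The uniform routing has cost $O(1)$. In any routing, counting autonomous delay alone and applying Jensen's inequality gives

$$C\ge\|u\|^\sigma+\frac1n\sum_tv_t^{\sigma+1}\ge\|u\|^\sigma+\|v\|^{\sigma^2/(\sigma-1)}. \tag{13}$$

*Two thresholds.* Fix the tolls. For each route, let $\psi$ be the latency of its first part and $o$ that of its last $2n$ roads. Multiply all human-driven costs by $n$. By Minkowski's inequality:

- if autonomous vehicles use only cheapest routes, then $v$ fits $[\|u\|^\sigma,(\|u\|+1)^\sigma]$;
- if human drivers use only cheapest routes, then $u$ fits $n^2[\|v\|^\sigma,(\|v\|+\varepsilon)^\sigma]$.

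Put $z_j=\frac12K_j^{1-1/\sigma}$, which is at least $1$. Consider $4K_{\mathrm a}+1$ equally spaced values of $\|u\|$ in $[z_{\mathrm h},2z_{\mathrm h}]$. Since $z_{\mathrm h}\ge8K_{\mathrm a}$, the corresponding intervals are at least $z_{\mathrm h}^\sigma/(8K_{\mathrm a})$ apart. Likewise, $4K_{\mathrm h}+1$ equally spaced values of $\|v\|$ in $[z_{\mathrm a},2z_{\mathrm a}]$ give intervals at least $n^2z_{\mathrm a}^\sigma/(8K_{\mathrm h})$ apart.

By (12), Lemma 3 applies to both families. It yields thresholds $\theta_j\in[z_j,2z_j]$ with these properties:

- **(a)** If $\|u\|=\theta_{\mathrm h}$ and autonomous vehicles use only cheapest routes, then $\|v\|>\theta_{\mathrm a}$.
- **(b)** If $u$ fits $I=n^2[\theta_{\mathrm a}^\sigma,(\theta_{\mathrm a}+\varepsilon)^\sigma]$, then $\|u\|>\theta_{\mathrm h}$.

*An equilibrium beyond the thresholds.* Let $U$ be the set of routings with $\|u\|<\theta_{\mathrm h}$ and $\|v\|<\theta_{\mathrm a}$. Fix a feasible $v^0$ with $\|v^0\|=\theta_{\mathrm a}$. For $\omega\in[0,1]$, define game $\omega$ by replacing the human drivers' path latencies with

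$$(1-\omega)L_s(u,v)+\omega L_s(u,v^0).$$

Let $Z$ be the compact set of routings that satisfy $\|u\|\le\theta_{\mathrm h}$ and $\|v\|\le\theta_{\mathrm a}$ and are equilibria of some game $\omega$.

By (a), no point of $Z$ has $\|u\|=\theta_{\mathrm h}$. If a point of $Z$ had $\|v\|=\theta_{\mathrm a}$, then $u$ would fit $I$, because the conditions on $\psi$ and $o$ are preserved by convex combinations. This contradicts (b). Hence $Z\subseteq U$. By (b) again, game $1$ has no equilibrium in $U$.

Choose a continuous function $\omega(u,v)\in[0,1]$ that equals $1$ on $Z$ and $0$ outside $U$. The game with this variable $\omega$ has continuous path costs, so it has an equilibrium. If that equilibrium lay in $U$, it would lie in $Z$ and be an equilibrium of game $1$, which is impossible.

It therefore lies outside $U$, where $\omega=0$, and is a Wardrop equilibrium of the true network. It has $\|u\|\ge z_{\mathrm h}$ or $\|v\|\ge z_{\mathrm a}$. By (12) and (13), its cost is $\Omega(K_{\mathrm a}^\sigma)$, as required. ∎

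*Remark 2.* The proofs of Theorems 3 and 4 allow an arbitrary real toll on each path of each commodity. Subsidies and origin-dependent prices therefore do not help.

## IV. CONCLUSION AND FUTURE WORK

We gave fixed tolls for human-driven and autonomous vehicles that guarantee the ratio $\Lambda$ on every heterogeneous network. This guarantee is optimal up to a constant among local tolls. Against no-regret drivers, it is optimal up to a logarithmic factor among all fixed tolls. The full efficiency available with affine latencies thus gives way, at every degree above one, to a loss polynomial in the asymmetry.

Three questions remain open.

- For unrestricted tolls and Wardrop equilibria alone, our bounds do not match. With reserved ramps and $\kappa=1$, the exponent lies between $\sigma(\sigma-1)/(7\sigma+5)$ and $\sigma(\sigma-1)/(2\sigma-1)$. We also do not know whether Theorem 4 holds without reserved ramps.
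- The networks in Theorems 2 and 3 have many commodities. Better guarantees may hold for planar networks or for a single origin and destination.
- The logarithmic gap between Theorems 1 and 3 may be an artifact of the proof, or a real advantage of nonlocal tolls.
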